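# Verification with Noisy Transfer: Errors Reduce to Erasures in Every Linear Bank

Claude

*Autonomous unpublished manuscript*

## Abstract

When a target and its source tasks are linear functions of a uniform hidden vector, the value of exact source replies is a rank. We show that ranks also govern noisy replies, however many nuisance dimensions the bank has. Suppose each reply passes through a binary-input channel with Bhattacharyya parameter $z$. Then one decoder recovers every linear target at least as often as is possible when each reply is instead erased with probability $2z/(1+z)$. For bit flips this erasure probability is optimal within a factor of two, and the same comparison holds for mutual information. Earlier comparisons for general linear codes concern recovery of the whole hidden vector.

Three consequences follow. The number of noisy calls needed with any verification budget is given, up to a constant factor and an arbitrarily small loss of accuracy, by a rank formula that a fixed curriculum attains. A family of quantum stabilizer or subsystem codes has a positive depolarizing threshold if and only if it has a positive erasure threshold. The information-percolation bound for binary synchronization is tight on every graph, up to a factor of four in the percolation parameter.

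## 1 Introduction

A missing reply is easier to handle than a wrong one. If some replies to linear questions are erased, the learner solves the remaining equations, and a rank says how much it has learned. If some replies are flipped, every equation is in doubt and the posterior is no longer uniform on an affine space.

Yueksel (2026) studies a learner that calls source tasks and submits whole answers to a verifier. For linear banks with exact sources, that paper expresses the optimal accuracy through a rank and shows that a fixed set of sources attains it. The law allows *nuisance*: hidden directions that affect the sources but not the target. It assumes noiseless sources. Does anything like it survive noise? Can a learner then gain substantially by choosing each source in response to earlier replies?

The difficulty is nuisance. Without it, one can count the hidden vectors that might be confused with the true one. Samorodnitsky (2020) and Hązła, Samorodnitsky and Sberlo (2021) use such counts to show that a linear code that corrects random erasures also corrects random errors. With nuisance, exponentially many hidden vectors may remain plausible even when the target is certain. The same difficulty appears as degeneracy in quantum codes and as local disorder in synchronization on graphs. We remove it with a decoder whose error distribution is known exactly.

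**Contributions.**

- *Errors reduce to erasures* (Section 2.1). For every linear bank and target, noisy replies are at least as useful as replies erased with probability $2z/(1+z)$ (Theorem 1). The bound is non-asymptotic and assumes nothing about distance, sparsity, symmetry or nuisance.
- *A noisy rank law* (Section 2.2). The information in noisy replies is at least the expected rank of a random subset of the sources (Theorem 3). For bit flips this matches a known upper bound up to a factor of four in the density of the subset.
- *The price in calls* (Section 2.3). A rank formula bounds every adaptive, interleaved protocol. A fixed schedule comes within $\delta$ of it, with the same verifications and a constant factor more calls (Theorem 4).
- *Quantum codes and synchronization* (Section 3). The erasure and depolarizing thresholds of any stabilizer or subsystem code family satisfy $3\varepsilon_c^2/64\le p_c\le3\varepsilon_c/4$ (Corollary 6). On any graph, the information about a pair of labels is bounded below by a percolation probability (Corollary 7).

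The random-cluster coupling, tempered posterior sampling and the algebra of two replicas are classical, and Section 4 credits them. The step that we believe is new is that a decoder can produce the two-replica law from its actual observations by overwriting some of them.

## 2 Linear banks with noisy sources

**Model.** Let $W$ be uniform on $\mathbb F_2^d$. The target is $A=TW$, where $T$ is a known $k\times d$ matrix of rank $k$. The bank consists of known rows $v_1,\dots,v_J$. A call to source $j$ returns a reply drawn from a finite-alphabet channel $K_j(\cdot\mid v_jW)$. Replies are independent given $W$. A verification tells the learner whether a proposed $k$-bit vector equals $A$. Thus $n$ verifications and a final guess suffice to use a list of $n+1$ candidates.

For $S\subseteq[J]$, put
$$N(S)=\{u:v_ju=0\text{ for all }j\in S\},\qquad V(S)=T\,N(S),\qquad \rho(S)=k-\dim V(S).$$
Exact replies from $S$ leave $A$ uniform on a coset of $V(S)$. They therefore carry $\rho(S)$ bits about $A$ (Kurihara et al., 2012), and the best accuracy with $n$ verifications is
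$$\min\{1,(n+1)2^{\rho(S)-k}\}.\tag{1}$$
Maximizing (1) over $|S|\le b$ gives the rank law of Yueksel (2026). Enlarging $S$ shrinks $V(S)$, so $\rho$ is nondecreasing.

We summarize each channel by its Bhattacharyya parameter and a *survival probability*:
$$z_j=\sum_y\sqrt{K_j(y\mid0)K_j(y\mid1)},\qquad \kappa_j=\frac{1-z_j}{1+z_j}.\tag{2}$$
A source that flips its reply with probability $p$ has $z=2\sqrt{p(1-p)}$. With $\eta=(1-2p)^2$, its survival probability is $\kappa=\eta/(1+z)^2$. This is at least $\eta/4$, and it tends to one as $p\to0$.

### 2.1 From errors to erasures

In this subsection and the next, each source is called once and $Y=(Y_1,\dots,Y_J)$ denotes the replies. The random set $S$ contains each $j$ independently with probability $\kappa_j$.

**Theorem 1 (Errors reduce to erasures).** *There is a randomized decoder $Y\mapsto\widehat W$, not depending on the target, with the following properties.*

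*(i) The error $\widehat W-W$ has exactly the law*
$$\pi(u)=\frac1\Xi\prod_{j:\,v_ju\ne0}z_j,\tag{3}$$
*where $\Xi$ is the normalizing constant.*

*(ii) The error can be coupled with $S$ and a random set $S'\supseteq S$ so that, given $(S,S')$, it is uniform on $N(S')$.*

*Consequently, for every linear target,*
$$\mathbb P(T\widehat W=A)\ \ge\ \mathbb E\,2^{\rho(S)-k}.\tag{4}$$

The right side of (4) is the optimal accuracy when reply $j$ is exact with probability $\kappa_j$ and erased otherwise. The decoder has three steps.

1. Draw $U$ from $\pi$, independently of everything else.
2. Wherever $v_jU\ne0$, replace $Y_j$ by a fresh draw from $\sqrt{K_j(\cdot\mid0)K_j(\cdot\mid1)}/z_j$. Call the resulting vector $Y'$.
3. Draw $\widehat W=w$ with probability proportional to $\prod_j\sqrt{K_j(Y'_j\mid v_jw)}$.

*Proof idea.* After step 2, the triple $(W,W+U,Y')$ takes the value $(w,w',y)$ with probability proportional to
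$$\prod_j\sqrt{K_j(y_j\mid v_jw)}\ \cdot\ \prod_j\sqrt{K_j(y_j\mid v_jw')}.$$
So $W$ and $W+U$ are conditionally independent given $Y'$, each with the law of step 3. Replacing $W+U$ by $\widehat W$ does not change the joint law, and hence $\widehat W-W$ is distributed as $U$. The law (3) is a ferromagnetic spin model, and its random-cluster representation gives (ii) (Appendix A).

To see why counting does not suffice, let $A$ be one bit. Split it into $m$ additive shares, do this independently $r$ times, and make each share a source. Changing $A$ requires changing a share in every group, and there are $m^r$ minimal ways to do so. The Bhattacharyya union bound is therefore at least $(mz)^r$, which is useless once $m\ge1/z$. Theorem 1 bounds the error by $\frac12(1-\kappa^m)^r$, which tends to zero with $r$.

**Proposition 2 (Limits of the reduction).** *Let every source flip its reply with probability $p\in(0,1/2)$.*

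*(i) If, for every bank, some decoder satisfies (4) with survival probability $\kappa'$, then $1-\kappa'\ge z$.*

*(ii) The uniform prior cannot be dropped. Let $W$ be uniform on the $J$ unit vectors and let the sources be its coordinates. Erased replies identify $W$ with probability at least the survival probability, while noisy replies identify it with probability at most $((1-p)/p)^2/J$.*

Theorem 1 has $1-\kappa=2z/(1+z)$, so it is within a factor of two of the limit in (i).

### 2.2 The rank law under noise

**Theorem 3 (Noisy rank law).** *For every linear bank and target:*

*(i) With $n=2^\ell-1$ verifications, the replies $Y$ allow accuracy at least*
$$\mathbb E\,\frac1{1+2^{-\ell}(2^{k-\rho(S)}-1)}\ \ge\ \frac12\,\mathbb E\min\{1,(n+1)2^{\rho(S)-k}\}.\tag{5}$$

*(ii) $I(A;Y)\ge\mathbb E\,\rho(S)$ bits.*

*Proof idea.* Add $\ell$ exact linear checks on $A$ to the bank and apply Theorem 1. The learner does not know the values of the checks, so it decodes once for each of the $2^\ell$ possibilities. Applying (i) to many independent copies and using Fano's inequality gives (ii) (Appendix B).

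For bit flips an upper bound of the same form is known. Write $S_t$ for a random subset of density $t$. If $Y$ is obtained from a binary vector $Z$ by independent flips with probability $p$, then $I(A;Y)\le I(A;Z_{S_\eta}\mid S_\eta)$ for every joint law of $(A,Z)$ (Samorodnitsky, 2016; Polyanskiy and Wu, 2017). Together with Theorem 3, this gives
$$\mathbb E\,\rho(S_{\eta/4})\ \le\ I(A;Y)\ \le\ \mathbb E\,\rho(S_\eta).\tag{6}$$
Neither side has an additive term, so (6) remains informative for a one-bit target with arbitrarily many nuisance dimensions.

### 2.3 From ranks to calls

Now the learner may repeat sources, choose them adaptively and interleave them with verifications. All sources use one channel $K$ with positive entries and distinct rows. Let $z$ be its Bhattacharyya parameter, and put
$$\gamma=\min_{x,y}\frac{K(y\mid x)}{K(y\mid1-x)},\qquad C=\left\lceil\frac{\ln\big(\gamma/(2-\gamma)\big)}{\ln z}\right\rceil.\tag{7}$$
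For bit flips, $C=6$ at $p=0.1$ and $C=4$ at $p=0.01$.

Let $\mathsf A_{b,n}$ be the best accuracy of any protocol with at most $b$ calls and $n$ verifications. Let $\mathsf A^{\rm fix}_{b,n}$ be the best accuracy when the calls are fixed in advance and precede all verifications.

A *schedule* $\sigma$ is a sequence of $b$ sources, with repetition allowed. Delete each entry independently with probability $\gamma$, and let $S^\sigma$ be the set of sources that still appear. Define
$$\mathsf R_{b,n}=\max_{\sigma\in[J]^b}\ \mathbb E\min\{1,(n+1)2^{\rho(S^\sigma)-k}\}.\tag{8}$$

**Theorem 4 (The call price of noisy sources).** *For every linear bank and target, all $b,n\ge0$ and every $\delta\in(0,1)$,*
$$\mathsf A_{b,n}\ \le\ \mathsf R_{b,n}\ \le\ \mathsf A^{\rm fix}_{Cmb,\,n}+\delta,\qquad m=\lceil8/\delta^2\rceil.\tag{9}$$
*Without verifications no accuracy is lost: $\mathsf A_{b,0}\le\mathsf R_{b,0}\le\mathsf A^{\rm fix}_{Cb,\,0}$.*

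The factor in calls does not depend on the bank, the target, the nuisance dimension or $n$. Setting $\gamma=0$ in (8) recovers the noiseless rank law.

*Proof idea.* After any transcript, the posterior is a mixture of uniform laws on affine spaces. Each space is cut out by a random subset of the calls, no denser than the subset in (8). This holds for each transcript separately, so adaptivity cannot evade it. In the other direction, $C$ repetitions of a call form one source with survival probability at least $1-\gamma$, and Theorem 1 applies. Repeating the schedule $m$ times avoids the factor of two in (5) (Appendix C).

For example, let the target be the sum of $J$ independent source bits. If source $j$ is scheduled $m_j$ times, the expectation in (8) at $n=0$ is $\frac12+\frac12\prod_j(1-\gamma^{m_j})$. This is at most $\frac12+\frac12\exp(-J\gamma^{b/J})$, which recovers the $\Omega(J\log J)$ bound for noisy parity (Reischuk and Schmeltz, 1991; Feige et al., 1994).

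## 3 Beyond task banks

**Larger alphabets.** Step 2 of the decoder uses the binary alphabet, but symmetric noise on any finite abelian group allows a substitute.

**Theorem 5 (Symmetric noise on groups).** *Let $W$ be uniform on a finite abelian group, and let the $v_j$ be homomorphisms to an abelian group $\Gamma$ of order $q\ge2$. Suppose source $j$ returns $v_jW$ with probability $1-p_j\ge1/q$, and otherwise a uniformly chosen other element. Then parts (i) and (ii) of Theorem 1 hold with*
$$z_j=2\sqrt{\frac{p_j(1-p_j)}{q-1}}+\frac{(q-2)p_j}{q-1},\qquad \kappa_j=\frac{1-z_j}{1+(q-1)z_j}.\tag{10}$$

**Quantum codes.** Identify the Pauli operators on $J$ qubits, up to phase, with $(\mathbb F_2^2)^J$. A stabilizer or subsystem code determines subgroups $\mathcal G\subseteq\mathcal N$. Here $\mathcal N$ consists of the operators with trivial syndrome, and $\mathcal G$ is the stabilizer or gauge group. The syndrome of an error $e$ reveals $e+\mathcal N$, and a decoder succeeds if it outputs an element of $e+\mathcal G$.

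Let $f_{\rm dep}(p)$ be the least failure probability when each qubit independently suffers each nontrivial Pauli error with probability $p/3$. Let $f_{\rm er}(\varepsilon)$ be the probability that a random set of qubits of density $\varepsilon$ is uncorrectable, meaning that it supports an element of $\mathcal N\setminus\mathcal G$. For a family of codes, the thresholds $p_c$ and $\varepsilon_c$ are the suprema of the $p\le3/4$ and $\varepsilon\le1$ at which these probabilities tend to zero.

**Corollary 6 (Erasure thresholds imply error thresholds).** *For every stabilizer or subsystem code and every $p\le3/4$,*
$$\tfrac12f_{\rm er}\Big(\frac{4p}3\Big)\ \le\ f_{\rm dep}(p)\ \le\ f_{\rm er}\Big(\frac{4z}{1+3z}\Big),\qquad z=2\sqrt{\frac{p(1-p)}3}+\frac{2p}3.$$
*Every family of such codes therefore satisfies*
$$\tfrac3{64}\,\varepsilon_c^2\ \le\ p_c\ \le\ \tfrac34\,\varepsilon_c .$$

The codes may be degenerate and may have checks of any weight. At $p=0.025$ we have $z<1/5$. Hence every family with erasure threshold $1/2$ tolerates depolarizing noise of rate $2.5\%$.

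**Synchronization.** Give the vertices of a finite graph independent uniform labels $\sigma_a\in\{\pm1\}$. Each edge $e$ reports the product of its two labels, flipped independently with probability $p_e\in(0,1/2]$. Put $\eta_e=(1-2p_e)^2$. Let $\mathbb P_t(a\leftrightarrow a')$ be the probability that $a$ and $a'$ are connected when each edge $e$ is open independently with probability $t_e$. Let $\langle\cdot\rangle_\beta$ denote expectation in the ferromagnetic Ising model with couplings given by $e^{-2\beta_e}=2\sqrt{p_e(1-p_e)}$.

**Corollary 7 (A converse to information percolation).** *On every finite graph and for all vertices $a,a'$,*
$$\mathbb P_{\eta/4}(a\leftrightarrow a')\ \le\ \langle\sigma_a\sigma_{a'}\rangle_\beta\ \le\ \mathbb E\big[\mathbb E[\sigma_a\sigma_{a'}\mid Y]^2\big].$$

Abbe and Boix-Adserà (2020) prove that the last quantity is at most $\mathbb P_\eta(a\leftrightarrow a')$. Their bound is therefore tight on every graph, up to a factor of four in the parameter.

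The last quantity is also the mean squared correlation of the random-bond Ising model on the Nishimori line (Nishimori, 1981). Any proof of long-range order for the ferromagnet thus transfers to that model. On the square lattice the ferromagnet is ordered when $e^{-2\beta}<\sqrt2-1$, which gives order for $p<0.0449$. For comparison, the path-counting bound of Dennis et al. (2002) is $p<0.0373$.

## 4 Related work

**Errors and erasures.** The closest work is that of Samorodnitsky (2020) and Hązła, Samorodnitsky and Sberlo (2021). For a binary linear code they bound the logarithm of the weight enumerator at $z$ by the conditional entropy of the codeword at erasure probability $\log_2(1+z)$. That erasure probability is smaller than ours, so their constant is better when the whole codeword is to be recovered. Their inequality controls the total uncertainty, however, and does not separate a target from nuisance. Abbe, Shpilka and Wigderson (2015) reduce errors in one Reed–Muller code to erasures in another. For the sum and repetition steps of polar coding, Arıkan (2009) shows that the erasure channel is extremal for a given $z$. We know of no earlier reduction that covers every linear target of every linear code.

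**Replicas and random clusters.** Averaging two replicas of a spin glass over the disorder gives a ferromagnet (see Sherrington, 1980). That average weights the observations differently from their true law, and step 2 of our decoder closes this gap. Decoders that sample from a power of the likelihood are studied by Liu, Cuff and Verdú (2017). Theorem 1(ii) uses the representation of Fortuin and Kasteleyn (1972), the coupling of Edwards and Sokal (1988), and the standard comparison with independent percolation (Grimmett, 2006). The first inequality of Theorem 4 adapts the corresponding comparison for spin glasses (Newman, 1994).

**Noisy queries.** Reischuk and Schmeltz (1991) and Feige et al. (1994) study decision trees with noisy replies. Their results show that adaptivity saves a logarithmic factor for the OR function and only a constant factor for parity. Theorem 4 extends the second conclusion to all uniform linear banks and all verification budgets. The reduction from interleaved protocols to lists is due to Yueksel (2026).

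**Quantum thresholds.** Counting arguments prove thresholds for surface codes (Dennis et al., 2002), and for codes with sparse checks and sufficiently large distance (Kovalev and Pryadko, 2013; Dumer, Kovalev and Pryadko, 2015). They derive tolerance to errors and to erasures from that structure. Corollary 6 derives one kind of tolerance from the other.

**Synchronization.** Positive results are known for trees (Evans et al., 2000) and grids (Abbe et al., 2018). Easo, Severo and Tassion (2025) prove a converse to the Peierls argument, bounding the number of minimal cutsets in graphs that percolate uniformly. The information-percolation bounds of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) hold on arbitrary graphs and show when recovery is impossible. Corollary 7 gives the other direction for each pair of vertices.

## 5 Limitations and conclusion

The results assume a uniform prior, linear sources and independent noise. Theorem 4 also assumes an exact verifier and hard caps, and its constant depends on the channel and on $\delta$. We do not determine whether the erasure probability $2z/(1+z)$ can be lowered to $z$.

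The decoder is not efficient. For a random bank, erased replies can be decoded by Gaussian elimination, while decoding noisy replies is learning parity with noise. An efficient version of Theorem 1 would therefore solve that problem. For the same reason, Corollary 6 is a statement about optimal decoding. The proofs have not been machine-checked.

**What this means for curricula.** With noisy linear sources, a schedule should be judged by the target rank that remains when some of its calls are deleted at random. A schedule chosen in advance by this criterion comes within $\delta$ of every adaptive and interleaved protocol, using the same verifications and a constant factor more calls.

---

**Where each result is proved.** Theorems 1 and 5 and Proposition 2: Appendix A. Theorem 3: Appendix B. Theorem 4: Appendix C. Corollaries 6 and 7: Appendix D.

## Appendix A. Complete proof of the reduction

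We prove Theorems 1 and 5 together. Let $\mathcal W$ be the group on which $W$ is uniform. In the binary case take $\Gamma=\mathbb F_2$ and $q=2$. In both cases $\kappa_j=(1-z_j)/(1+(q-1)z_j)$, and
$$\sum_y\sqrt{K_j(y\mid x)K_j(y\mid x+c)}=\begin{cases}1,&c=0,\\ z_j,&c\ne0.\end{cases}\tag{11}$$
Cauchy–Schwarz gives $z_j\le1$. The term $u=0$ in (3) gives $\Xi\ge1$.

### A.1 Overwriting one reply

Suppose $z_j>0$ and fix $c\ne0$. We claim that a reply with law $K_j(\cdot\mid x)$ can be converted, without knowledge of $x$, into one with law
$$M_j(y\mid x,c)=\frac{\sqrt{K_j(y\mid x)K_j(y\mid x+c)}}{z_j}.$$

In the binary case $\{x,x+c\}=\{0,1\}$. So $M_j$ does not depend on $x$, and a fresh draw suffices.

In the group case put $a=1-p_j$ and $a'=p_j/(q-1)$, so that $a\ge a'>0$. For $t>0$, let $L_t$ be the law proportional to $t$ on each of $x,x+c$ and to $a'$ elsewhere. Three members of this family matter:

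- a fresh uniform element has law $L_{a'}$;
- the required law $M_j$ is $L_{\sqrt{aa'}}$;
- adding $c$ to the reply with probability $1/2$ gives $L_{(a+a')/2}$.

Each $L_t$ is constant on the pair $\{x,x+c\}$ and on its complement. It is therefore determined by the mass of the pair, which is $2t/(2t+(q-2)a')$ and is nondecreasing in $t$. Since $a'\le\sqrt{aa'}\le(a+a')/2$, the second law is a mixture of the first and third. The mixing weight depends only on $q$ and $p_j$. This proves the claim.

### A.2 The law of the error

The decoder draws $U\sim\pi$ independently of $(W,Y)$. If $v_jU=0$, it sets $Y'_j=Y_j$. Otherwise it converts $Y_j$ as in A.1 with $c=v_jU$, using independent coins for each $j$. By (3), the second case has probability zero when $z_j=0$.

Given $W=w$ and $U=u$, the $Y'_j$ are independent. By (11), the product of their normalizing constants is $\prod_{j:v_ju\ne0}z_j=\Xi\,\pi(u)$. This cancels the probability of $u$, and so
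$$\mathbb P(W=w,\ W+U=w',\ Y'=y)=\frac{g_y(w)\,g_y(w')}{|\mathcal W|\,\Xi},\qquad g_y(w)=\prod_j\sqrt{K_j(y_j\mid v_jw)}.\tag{12}$$
If $\pi(w'-w)=0$, both sides vanish by (11).

Equation (12) shows that, given $Y'=y$, the elements $W$ and $W+U$ are independent, each with law proportional to $g_y$. The decoder draws $\widehat W$ from this law with fresh randomness. On inputs for which $g_y$ vanishes identically it outputs $0$; these have probability zero.

It follows that $(W,\widehat W,Y')$ and $(W,W+U,Y')$ have the same law. Hence $\widehat W-W\sim\pi$, which is part (i).

### A.3 The error is uniform on a random subgroup

Write $\Delta=\widehat W-W$. Given $\Delta$, form $S'$ by including each $j$ with $v_j\Delta=0$ independently with probability $1-z_j$, and no other $j$. By (3),
$$\mathbb P(\Delta=u,\ S'=F)=\frac1\Xi\,\mathbf 1\{u\in N(F)\}\prod_{j\in F}(1-z_j)\prod_{j\notin F}z_j .$$
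So $\Delta$ is uniform on $N(S')$ given $S'$, and
$$\mathbb P(S'=F)=\frac{|N(F)|}\Xi\prod_{j\in F}(1-z_j)\prod_{j\notin F}z_j.\tag{13}$$

Fix $j$ and a set $F\not\ni j$. The group $N(F\cup\{j\})$ is the kernel of a homomorphism from $N(F)$ to $\Gamma$. Therefore $|N(F)|\le q\,|N(F\cup\{j\})|$. Whenever the conditioning event has positive probability, (13) gives
$$\mathbb P\big(j\in S'\mid S'\setminus\{j\}=F\big)=\frac{(1-z_j)|N(F\cup\{j\})|}{(1-z_j)|N(F\cup\{j\})|+z_j|N(F)|}\ \ge\ \frac{1-z_j}{1-z_j+qz_j}=\kappa_j .$$
Averaging over the coordinates after $j$ shows that
$$r_j:=\mathbb P\big(j\in S'\mid S'\cap[j-1]\big)\ge\kappa_j .$$

Now form $S$ by keeping each $j\in S'$ with probability $\kappa_j/r_j$, using fresh independent coins. Given $S'\cap[j-1]$ and the first $j-1$ coins, the event $j\in S$ has probability exactly $\kappa_j$. These events are therefore independent, and $S$ has the required law. The coins are independent of $(\Delta,S')$, so $\Delta$ remains uniform on $N(S')$ given $(S,S')$. This is part (ii).

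In the binary case, $T\Delta$ is uniform on $V(S')$ given $S'$. Hence
$$\mathbb P(T\widehat W=A)=\mathbb E\,2^{\rho(S')-k}\ge\mathbb E\,2^{\rho(S)-k},$$
which is (4). ∎

### A.4 Proof of Proposition 2

(i) Let the target be one bit and let $2r$ sources each report it. The assumed bound gives error at most $\frac12(1-\kappa')^{2r}$. When exactly $r$ replies are flipped, the posterior is uniform. Every decoder therefore has error at least
$$\frac12\binom{2r}r\big(p(1-p)\big)^r\ \ge\ \frac{z^{2r}}{2(2r+1)}.$$
Take $2r$-th roots and let $r\to\infty$.

(ii) If the nonzero coordinate survives, it identifies $W$. Any two unit vectors differ in two coordinates, so their likelihoods under flips differ by a factor of at most $((1-p)/p)^2$. Every posterior probability is therefore at most $((1-p)/p)^2/J$. ∎

## Appendix B. Lists and information

**Lemma 8.** *In the setting of Theorem 1, let $H:\mathbb F_2^k\to\mathbb F_2^\ell$ be linear. From $Y$ one can produce a list of at most $2^\ell$ candidates that contains $A$ with probability at least*
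$$\mathbb E\,\frac1{|V(S)\cap\ker H|}.$$

*Proof.* Add the $\ell$ rows of $HT$ to the bank as exact sources. They have $z=0$ and $\kappa=1$, so they always survive. In the enlarged bank the undetermined target space is
$$T\{u\in N(S):HTu=0\}=V(S)\cap\ker H.$$
By (4), the decoder of the enlarged bank recovers $A$ from $(Y,HA)$ with at least the stated probability. Run it on $(Y,t)$ for every $t\in\mathbb F_2^\ell$ and list the resulting targets. One of these runs has $t=HA$. ∎

**Proof of Theorem 3(i).** Choose $H$ uniformly at random. For a fixed subspace $V$,
$$\mathbb E_H|V\cap\ker H|=1+2^{-\ell}(|V|-1).$$
Lemma 8 and the convexity of $x\mapsto1/x$ give the first expression in (5). The inequality in (5) follows from $1+x\le2\max\{1,x\}$ with $x=2^{k-\rho(S)-\ell}$. ∎

**Proof of Theorem 3(ii).** Take $r$ independent copies of the bank, with joint target $A^r$ and replies $Y^r$. They form one linear bank. Its undetermined dimension $D_r$ is a sum of $r$ independent copies of $k-\rho(S)$.

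Let $\mu=k-\mathbb E\rho(S)$, fix $\epsilon>0$ and put $\ell=\lceil r(\mu+2\epsilon)\rceil$. By the law of large numbers, $D_r\le r(\mu+\epsilon)$ with probability tending to one. By part (i), there is a list of size at most $2^\ell$ that misses $A^r$ with probability $o(1)$. Fixing its randomness makes it a function of $Y^r$.

Conditioning on whether the list contains $A^r$ bounds the conditional entropy:
$$r\big(k-I(A;Y)\big)=\mathrm H(A^r\mid Y^r)\le1+\ell+o(1)\,rk .$$
Divide by $r$, let $r\to\infty$ and then let $\epsilon\to0$. This gives $k-I(A;Y)\le\mu$. ∎

## Appendix C. The call price of noisy sources

### C.1 Adaptive protocols: $\mathsf A_{b,n}\le\mathsf R_{b,n}$

We first reduce to lists, following Yueksel (2026). Fix the learner's random seed, and make it stop whenever its next action would exceed a cap. Simulate it with real source calls and with every verification rejected. Its verified candidates and final output form a list $L$ of size at most $n+1$.

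The real and simulated runs agree until the first accepted verification. So the real run succeeds only if $A\in L$. By adding unused calls, we may assume that the simulation makes exactly $b$ calls.

Fix its transcript $(j_1,y_1),\dots,(j_b,y_b)$, which determines $L$. The posterior of $W$ is proportional to $\prod_tK(y_t\mid v_{j_t}w)$. Let $x_t$ maximize $K(y_t\mid x)$, and put
$$\gamma_t=\frac{K(y_t\mid1-x_t)}{K(y_t\mid x_t)}\in[\gamma,1].$$
The posterior is then proportional to
$$\prod_{t=1}^b\Big(\gamma_t+(1-\gamma_t)\mathbf 1\{v_{j_t}w=x_t\}\Big).$$
Expanding the product shows that it is the $w$-marginal of a law on pairs $(w,F)$, with $F\subseteq[b]$ and weights
$$\prod_{t\in F}(1-\gamma_t)\mathbf 1\{v_{j_t}w=x_t\}\ \prod_{t\notin F}\gamma_t .$$

Given $F$, the vector $w$ is uniform on a coset of $N(\{j_t:t\in F\})$. The conditional probability that $Tw\in L$ is therefore at most
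$$\varphi(F)=\min\big\{1,(n+1)2^{\rho(\{j_t:t\in F\})-k}\big\}.$$
Given $w$, the events $t\in F$ are independent, and each has probability at most $1-\gamma_t\le1-\gamma$. Since $\varphi$ is nondecreasing, $\mathbb E[\varphi(F)\mid w]$ is at most the expectation in (8) for the schedule $(j_1,\dots,j_b)$.

So the posterior probability that $A\in L$ is at most $\mathsf R_{b,n}$ for every transcript. Average over transcripts and seeds.

### C.2 Fixed schedules without verification

Let $\sigma$ attain (8). Replace each of its entries by $C$ calls, and regard these calls as one source. Bhattacharyya parameters multiply over independent replies, so this source has parameter $z^C$. By (7), $z^C\le\gamma/(2-\gamma)$, and hence its survival probability satisfies
$$\frac{1-z^C}{1+z^C}\ge1-\gamma .$$
The surviving sources can therefore be coupled to contain $S^\sigma$. For $n=0$, inequality (4) gives $\mathsf A^{\rm fix}_{Cb,0}\ge\mathsf R_{b,0}$.

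### C.3 Fixed schedules with $n$ verifications

Again let $\sigma$ attain (8), and write $V=V(S^\sigma)$. Let $D$ be the least integer such that
$$\alpha:=\mathbb P(\dim V\le D)\ge\delta/2 .$$
Then $\mathbb P(\dim V<D)<\delta/2$, and so
$$\mathsf R_{b,n}\le\frac\delta2+\min\{1,(n+1)2^{-D}\}.\tag{14}$$

Run the schedule of C.2 $m$ times, for a total of $Cmb$ calls. The surviving set $S$ can be coupled to contain $m$ independent copies of $S^\sigma$. Hence
$$V(S)\subseteq V_1\cap\dots\cap V_m,$$
where the $V_i$ are independent copies of $V$. Call a copy *small* if its dimension is at most $D$. The number $G$ of small copies is binomial with parameters $m$ and $\alpha$.

We choose the map $H$ of Lemma 8 at random, with $\ell=D$. Draw a further independent copy $V_0$ conditioned to be small. Let $H$ be injective on $V_0$, and give it independent uniform values on a basis of a complement of $V_0$. Then no nonzero vector of $V_0$ lies in $\ker H$, and each vector outside $V_0$ lies in $\ker H$ with probability $2^{-D}$.

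For $x\in\mathbb F_2^k$ put $a_x=\mathbb P(x\in V_0)$, so that $\sum_xa_x=\mathbb E|V_0|\le2^D$. Condition on which of the $m$ copies are small, and suppose $G=g\ge1$. The small copies are then independent and distributed as $V_0$. A union bound gives
$$\mathbb P\big(V(S)\cap\ker H\ne\{0\}\mid G=g\big)\le2^{-D}\sum_xa_x^g(1-a_x)\le\frac{2^{-D}}g\sum_xa_x\le\frac1g .$$
The middle step uses $g\,a^{g-1}(1-a)\le1$, which holds because the left side is a binomial probability.

The conditional probability is thus at most $2/(g+1)$ for every $g\ge0$. Since $\mathbb E[1/(G+1)]\le1/((m+1)\alpha)$,
$$\mathbb P\big(V(S)\cap\ker H\ne\{0\}\big)\le\frac2{(m+1)\alpha}\le\frac4{m\delta}\le\frac\delta2 .$$

By Lemma 8, a list of at most $2^D$ candidates contains $A$ with probability at least $1-\delta/2$. If the list has more than $n+1$ entries, keep $n+1$ of them chosen uniformly at random. With $n$ verifications, the accuracy is at least
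$$\Big(1-\frac\delta2\Big)\min\{1,(n+1)2^{-D}\}\ \ge\ \mathsf R_{b,n}-\delta,$$
by (14). This completes the proof of Theorem 4. ∎

## Appendix D. Quantum codes and synchronization

### D.1 Proof of Corollary 6

*Upper bound.* Given the syndrome, draw $Y$ uniformly from $e+\mathcal N$. Then $W=Y-e$ is uniform on $\mathcal N$ and independent of $e$. Each coordinate $Y_j=W_j+e_j$ is a reply as in Theorem 5, with $\Gamma=\mathbb F_2^2$ and $q=4$. Formula (10) gives the stated $z$ and $1-\kappa=4z/(1+3z)$.

Output $\widehat e=Y-\widehat W$. In the coupling of Theorem 5,
$$\widehat e-e=W-\widehat W\in N(S')\subseteq N(S).$$
So $\widehat e-e$ is an element of $\mathcal N$ supported on the complement of $S$. It belongs to $\mathcal G$ unless that complement is uncorrectable, which has probability $f_{\rm er}(1-\kappa)$.

*Lower bound.* Depolarizing noise can be generated by choosing a set $E$ of density $4p/3$ and applying a uniform Pauli operator supported on $E$. Reveal $E$ to the decoder, which can only help it. Given $E$ and the syndrome, the error is uniform on a coset of the group of elements of $\mathcal N$ supported on $E$. If $E$ is uncorrectable, this coset splits evenly into at least two classes modulo $\mathcal G$. The decoder then fails with probability at least $1/2$.

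*Thresholds.* The lower bound gives $4p_c/3\le\varepsilon_c$. For the other direction put $t=\sqrt{p/3}$. Then $z\le2t+2t^2$, and so
$$\frac{4z}{1+3z}\le\frac{8t(1+t)}{1+6t+6t^2}\le8t .$$
If $p<3\varepsilon_c^2/64$, then $8t<\varepsilon_c$. Since $f_{\rm er}$ is nondecreasing, the upper bound gives $f_{\rm dep}(p)\to0$. ∎

### D.2 Proof of Corollary 7

Write $\sigma_a=(-1)^{W_a}$. Each edge is a source that reports the sum of the values of $W$ at its endpoints. Let $\chi(w)=(-1)^{w_a+w_{a'}}$ and $\Delta=\widehat W-W$.

By Theorem 1(i), the signs of $\Delta$ follow a law with weight $z_e=e^{-2\beta_e}$ for each disagreeing edge. This is the Ising law, so
$$\mathbb E\chi(\Delta)=\langle\sigma_a\sigma_{a'}\rangle_\beta .$$

By Theorem 1(ii), given $S'$, the vector $\Delta$ is uniform among the labelings that are constant on the components of $S'$. Since $S'\supseteq S$ and $\kappa_e\ge\eta_e/4$,
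$$\mathbb E\chi(\Delta)=\mathbb P(a\leftrightarrow a'\text{ in }S')\ \ge\ \mathbb P_{\eta/4}(a\leftrightarrow a').$$

By (12), $W$ and $\widehat W$ are independent and identically distributed given $Y'$. Moreover, $Y'$ is computed from $Y$ and independent randomness. Jensen's inequality therefore gives
$$\mathbb E\chi(\Delta)=\mathbb E\big[\chi(W)\chi(\widehat W)\big]=\mathbb E\big[\mathbb E[\chi(W)\mid Y']^2\big]\ \le\ \mathbb E\big[\mathbb E[\chi(W)\mid Y]^2\big].\qquad∎$$
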